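# Sharp asymptotics for neuron death in deep rectifier networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network cannot be trained if one of its layers vanishes on the whole input set. For a random network of width $n$ and depth $k$, Rister and Rubin placed the probability $P(n,k)$ of avoiding this between $\ell(n,k)=(1-2^{-n})^k$ and $(1-2^{-n^2-n})^{k-1}$. We determine $P(n,k)$ up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$, for symmetric log-concave weights. With zero biases, $P(n,k)\sim\ell(n,k)$ for every input set. With random biases and variance at most $2/n$, the same holds on bounded sets, but on the whole space $P(n,k)\sim(1+k2^{-n})\ell(n,k)$. At depth $t2^n$ there are therefore two limit laws, $e^{-t}$ and $(1+t)e^{-t}$. The results cover the normal, truncated normal and uniform versions of He and Xavier initialization, and need no assumption on the network outputs.

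**Keywords:** ReLU networks, neuron death, random initialization, log-concave distributions, martingales

## 1 Introduction

Choosing the width and depth of a network by experiment is expensive, so it is useful to know which choices fail before training starts. Neuron death is one such failure. If every neuron of some layer is inactive on every input, the network is constant and no gradient reaches the earlier layers. We ask how likely this is at initialization.

Lu et al. [2] showed that a network of fixed width eventually dies as its depth grows. Rister and Rubin [1] proved that, for symmetric IID parameters, the probability of a living network satisfies
$$\ell(n,k):=(1-2^{-n})^k\le P(n,k)\le(1-2^{-n^2-n})^{k-1}.\tag{1}$$
The lower bound, which also appears in [2], is the survival probability of one input. The two sides start to decay at very different depths, $2^n$ and $2^{n^2+n}$. Rister and Rubin argued that the lower bound is asymptotically correct. Their argument at depths of order $2^n$ treats a finite dataset and assumes a decay of the normalized output variance. For scalar inputs and zero biases, Lu et al. [2] and Shin and Karniadakis [3] gave an upper bound, valid for Gaussian weights, which tends to $2e^{-t}-e^{-2t}$ at depth $t2^n$. Related work describes how the angle between two inputs shrinks in Gaussian networks [4, 5].

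In this work we find the asymptotic value of $P(n,k)$ at all depths. With zero biases it is $\ell(n,k)$, even when the input set is all of $\mathbb R^n$. With random biases at the usual scales, the lower bound in (1) is not tight on $\mathbb R^n$: it misses a factor $1+k2^{-n}$. Informally, very large inputs do not feel the biases. They follow a second trajectory through the network, which gives it a second chance to survive.

Several of our tools have earlier sources. The description of a ReLU network at one input by random masks is used by Hanin and Nica [6]. Counting by sign flips goes back to Wendel [7], and polynomial bounds on the expected number of activation regions to Hanin and Rolnick [8]. Our comparison lemma is modelled on the contraction principle of Ledoux and Talagrand [9]. The combination of a fractional moment with a change of measure comes from the theory of disordered systems; see Lacoin [10].

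Our contributions are:

1. asymptotic exactness of $\ell(n,k)$ for zero biases, uniformly over depths, input sets and symmetric log-concave laws (Theorem 5.1(i)),
2. a larger lower bound for random biases on $\mathbb R^n$, and an upper bound that matches it (Theorem 5.1(iii)),
3. a proof that this gain comes only from inputs of enormous norm (Theorem 5.1(ii)), and
4. an upper bound with the correct exponential rate under the hypotheses of (1) alone (Theorem 3.3).

## 2 Preliminary definitions

A **layer** is a map $g_j(x)=\max\{A_jx+b_j,0\}$ from $\mathbb R^n$ to itself, and the **network** is $F_k=g_k\circ\dots\circ g_1$, with $F_0$ the identity. We write $z_\nu(x)$ for the pre-ReLU response of a neuron $\nu$. The weights are IID with an even density, which may depend on $n$. The network has either **zero biases** or **random biases**, the latter drawn independently from the same density as the weights.

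The input set $S_0\subseteq\mathbb R^n$ contains a nonzero point, and $S_j=F_j(S_0)$. The network is **alive** if $S_j\ne\{0\}$ for all $1\le j\le k$, and $P(n,k)$ is the probability of this event. An input $x$ **survives** if $F_j(x)\neq0$ for all $1\le j\le k$. The surviving inputs form an open set. We put $q=1-2^{-n}$, so that by symmetry a fixed nonzero input survives with probability $q^k=\ell(n,k)$.

A neuron is **cut** if its response takes both a positive and a negative value on $S_0$. Let $Q_j$ be the probability that layer $j$ contains a cut neuron.

We call the initialization **log-concave** if the weight density is log-concave, and then write $\sigma^2$ for its variance. It is **standard** if moreover $\sigma^2\le2/n$, as in the schemes of He et al. [11] and Glorot and Bengio [12]. A random vector is isotropic if it has mean zero and identity covariance. We use the following facts, due to Lovász and Vempala and to Klivans, Long and Tang, and collected in [13, Section 3]. Orthogonal projections of isotropic log-concave vectors are isotropic and log-concave. An isotropic log-concave density $f$ on $\mathbb R^d$ is at most $1$ if $d=1$, and for $d\ge2$ it satisfies
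$$c_d\,\mathbf 1\{|x|\le1/9\}\le f(x)\le C_d\,e^{-c_d|x|},\tag{2}$$
with positive constants depending only on $d$. Throughout, constants and thresholds for "large $n$" do not depend on $k$, the input set or the weight density.

A **pattern** $\omega$ assigns a bit $\omega_\nu$ to each neuron in layers $1,\dots,k$. It is **living** if each layer receives at least one $1$. The pattern of an input $x$ has $\omega_\nu=1$ exactly when $z_\nu(x)>0$. The **masked network** replaces the ReLU at each $\nu$ by multiplication by $\omega_\nu$. Its responses $z_\nu^\omega$ are affine in $x$, and we write $J_j^\omega$ for the linear part of its $j$th layer output. By induction on the layers, the masked and true networks agree wherever $(2\omega_\nu-1)z^\omega_\nu\ge0$ for all $\nu$. A **region** is a nonempty set
$$R_\omega=\{x:(2\omega_\nu-1)z_\nu^\omega(x)>0\text{ for all }\nu\}$$
with $\omega$ living. Regions are open and convex.

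To **flip** a neuron is to negate its incoming weights, its bias and its outgoing weights. This preserves the law of the parameters. In a masked network, flipping $\nu$ negates $z_\nu^\omega$ and changes no other response.

**Lemma 2.1.** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$. Almost surely, the regions cover the surviving points of $V$ outside finitely many affine hyperplanes of $V$. If $G(J)\ge0$ depends only on the singular values of $J$, then*
$$\mathbb E\sum_{\text{regions }R_\omega\text{ meeting }V}G(J_k^\omega)\le(nk+1)^d\,\mathbb E\,G(J_k^{\omega}),$$
*where on the right $\omega$ is a uniform pattern independent of the parameters.*

*Proof.* If $\omega$ is living and $x\ne0$, then $z^\omega_\nu(x)$ is a nonzero polynomial in the parameters. So almost surely none of these responses vanishes identically on $V$, which gives the first claim.

Now fix $\omega$ and the parameters, and apply all $2^{nk}$ combinations of flips. The singular values of $J_k^\omega$ do not change. Each combination for which $R_\omega$ meets $V$ corresponds to a different open cell in an arrangement of at most $nk$ hyperplanes of $V$. There are at most $\sum_{i\le d}\binom{nk}{i}\le(nk+1)^d$ such cells. Average over the flips and sum over $\omega$. ∎

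## 3 Upper bound

We begin by expressing $P(n,k)$ through cuts. This is a version, for arbitrary input sets, of a recursion in [1, Section 5.3].

**Lemma 3.1.** *For every even density,*
$$\frac{P(n,k)}{\ell(n,k)}=1+\frac1{2^n-1}\sum_{j=0}^{k-1}\frac{Q_{j+1}}{q^j}.\tag{3}$$

*Proof.* Condition on the first $j$ layers. If they form a dead network, then $S_j$ is a point and no cut is possible. Otherwise, let $p$ be the probability that a given neuron of layer $j+1$ is cut. Its response almost surely does not vanish identically, so by symmetry it is nonpositive throughout with probability $(1-p)/2$. The layer therefore lives with probability
$$1-2^{-n}(1-p)^n=q+2^{-n}\bigl(1-(1-p)^n\bigr).$$
Hence $P(n,j+1)=qP(n,j)+2^{-n}Q_{j+1}$, with $P(n,0)=1$. Divide by $q^{j+1}$ and sum. ∎

One could instead call a network alive when some input survives. That probability lies between $\ell(n,k)$ and $P(n,k)$, so our upper bounds apply to it. For $S_0=\mathbb R^n$ it equals $P(n,k)$. Indeed, on a set with at least two points a neuron almost surely does not output a positive constant, so the probability that $F_k$ is nonconstant obeys the same recursion. Furthermore, if no input survives, then $F_k$ is continuous with finitely many values, hence constant.

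To bound $Q_j$, we compare the network with a randomly masked one.

**Lemma 3.2.** *Let $z$ be the response of a neuron in layer $k+1$, and let $\omega$ be an independent uniform pattern. Then*
$$\Pr(\sup\nolimits_{S_0}z>0)\le\Pr(\sup\nolimits_{S_0}z^\omega>0).$$
*With random biases, also $\Pr(z\text{ is cut})\le\Pr(z^\omega\text{ is cut})$.*

*Proof.* Replace the ReLUs by masks one at a time, from layer $k$ backwards. When we reach a neuron with response $t(x)$, all later layers are affine. The output is thus $f+u\max\{t,0\}$, where $f$ does not involve this neuron and the scalar $u$ is linear in its outgoing weights. Flipping the neuron gives $f+u\min\{t,0\}$. These two functions are, in some order, the pointwise maximum and minimum of $f$ and $f+ut$.

The functional $\Phi(f)=\mathbf 1\{\sup_{S_0}f>0\}$ satisfies
$$\Phi(\max\{f,g\})+\Phi(\min\{f,g\})\le\Phi(f)+\Phi(g).$$
A fair mask outputs $f$ or $f+ut$ with equal probability, so the replacement cannot decrease $\mathbb E\Phi$.

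With random biases, $z$ and $z^\omega$ are symmetric and almost surely not identically zero. Each is then cut with probability $2\mathbb E\Phi-1$. ∎

**Theorem 3.3.** *For every even density, either bias convention, and all $n$, $k$ and $S_0$,*
$$\ell(n,k)\le P(n,k)\le\Bigl(1+\frac{nk}{2^n-1}\Bigr)\ell(n,k).$$

*Proof.* A uniform pattern is living with probability $q^k$. For any other pattern $z^\omega$ is constant, and it is zero if the biases are zero. By Lemma 3.2, $Q_{k+1}\le nq^k$ under either convention. Now apply (3). ∎

On bounded sets, random biases make cuts much rarer. Put $\rho=1-1/(8n)$. For $n\ge7$ we have $q\ge1-1/(16n)$, and so $\rho\le qe^{-1/(16n)}$. We will also use that a symmetric random variable $Z$ in $[-1,1]$ satisfies
$$\mathbb E\sqrt{1+Z}\le1-\tfrac18\mathbb EZ^2,\tag{4}$$
since the Taylor coefficients of $\sqrt{1+z}$ of positive even order are negative.

**Theorem 3.4.** *Suppose that the initialization is standard, the biases are random, $n\ge7$, and $S_0$ has diameter at most $\Delta$. Then*
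$$Q_{k+1}\le n^{3/2}\Delta\rho^k,\tag{5}$$
*and $P(n,k)\le\exp\bigl(Cn2^{-n}\log(n+\Delta)\bigr)\ell(n,k)$ for an absolute constant $C$.*

*Proof.* Let $u$ be a unit row vector, $D$ a diagonal matrix of fair bits, and $A$ a weight matrix. Then $2|uD|^2=1+\sum_i\varepsilon_iu_i^2$ with independent signs $\varepsilon_i$, and $\sum_iu_i^4\ge1/n$. Jensen's inequality and (4) give $\mathbb E|uDA|\le\sqrt2\,\mathbb E|uD|\le\rho$. Iterating, for a uniform pattern and any fixed $u$,
$$\mathbb E|uJ_k^\omega|\le\rho^k|u|.\tag{6}$$

Let $(a,b)$ be the parameters of a neuron in layer $k+1$. Given everything but $b$, its masked response is cut only if $b$ lies in an interval of length $|aJ_k^\omega|\Delta$. The density of $b$ is at most $1/\sigma$, and $\mathbb E|a|\le\sigma\sqrt n$. Lemma 3.2 and a union bound over the layer give (5).

Take $m=\lceil64n\log(n+\Delta)\rceil$. The ratio in (3) is nondecreasing in $k$, and is at most $q^{-m}$ at $k=m$. By (5),
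$$\sum_{j\ge m}Q_{j+1}q^{-j}\le17n^{5/2}\Delta e^{-m/(16n)}\le17.$$
So the ratio never exceeds $q^{-m}+17/(2^n-1)$. ∎

## 4 Lower bound

Theorem 3.4 has no analogue on the whole space. As long as very large inputs survive, they disagree with the input $0$ about the sign of some neuron in almost every layer.

**Theorem 4.1.** *Suppose that the initialization is standard, the biases are random, $n\ge7$ and $S_0=\mathbb R^n$. Then, for an absolute constant $C$,*
$$P(n,k)\ge\bigl(1+(1-Cn^{-1/2})k2^{-n}\bigr)\ell(n,k).$$

*Proof.* Let $\bar F_j$ be the network with the same weights and zero biases. Fix $x_0\ne0$. The events $B_j=\{\bar F_j(x_0)\ne0\}$ decrease and have probability $q^j$. Put $y_j=F_j(0)$ and $Y_j=\sqrt{n+|y_j|^2}$.

We first bound $Y_j$. Given the first $j$ layers, $z=A_{j+1}y_j+b_{j+1}$ has independent symmetric coordinates. Put $N=n+|z|^2/2$. Then
$$Y_{j+1}^2=N(1+Z),\qquad Z=\frac1{2N}\sum_i\operatorname{sgn}(z_i)z_i^2.$$
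Given also the $|z_i|$, the variable $Z$ is symmetric, with second moment at least $(1-n/N)^2/n\ge1/n-2/N$. By (4), the conditional mean of $Y_{j+1}$ is at most $\rho\sqrt N+1/(4\sqrt n)$. Since $\sigma^2\le2/n$, the mean of $N$ given the first $j$ layers is at most $Y_j^2+1$. Therefore
$$\mathbb E[Y_{j+1}\mid\text{first }j\text{ layers}]\le\rho Y_j+n^{-1/2}.$$
As $B_{j+1}\subseteq B_j$, it follows that $q\,\mathbb E[Y_{j+1}\mid B_{j+1}]\le\rho\,\mathbb E[Y_j\mid B_j]+n^{-1/2}$. By induction, $\mathbb E[Y_j\mid B_j]\le16\sqrt n$.

Now condition on the first $k$ layers, within $B_k$, and consider a neuron $(a,b)$ of layer $k+1$. As $R\to\infty$ we have $F_k(Rx_0)/R\to\bar F_k(x_0)$. So the response at $Rx_0$ eventually has the sign of $a\cdot\bar F_k(x_0)$, which is almost surely nonzero. The neuron is cut if $b$ has the opposite sign and $|b|>|a\cdot y_k|$. This has probability
$$\tfrac12\Pr(|b|>|a\cdot y_k|)\ge c/Y_k,$$
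by (2) applied to the isotropic pair $\sigma^{-1}(a\cdot y_k/|y_k|,\,b)$. The case $y_k=0$ is immediate.

The layer has no cut neuron with conditional probability at most $e^{-cn/Y_k}\le Y_k/(cn)$. Hence $Q_{k+1}\ge(1-Cn^{-1/2})q^k$ for every $k\ge0$, and (3) finishes the proof. ∎

## 5 Tightness of the bounds

We now have two lower bounds, $\ell(n,k)$ and that of Theorem 4.1. Our main theorem says when each is asymptotically exact.

**Theorem 5.1.** *There is an absolute constant $C$, and for every $\kappa>0$ a threshold $n_0(\kappa)$, such that the following hold for all $n\ge n_0(\kappa)$, all $k\ge1$ and every even log-concave weight density.*

*(i) With zero biases, for every variance and every input set,*
$$1\le\frac{P(n,k)}{\ell(n,k)}\le1+n^{-\kappa}.$$

*(ii) With random biases and $\sigma^2\le2/n$, for every input set of diameter at most $\Delta$,*
$$1\le\frac{P(n,k)}{\ell(n,k)}\le\exp\bigl(Cn2^{-n}\log(n+\Delta)\bigr).$$

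*(iii) With random biases and $\sigma^2\le2/n$, for $S_0=\mathbb R^n$,*
$$1+(1-Cn^{-1/2})\frac k{2^n}\le\frac{P(n,k)}{\ell(n,k)}\le1+(1+n^{-\kappa})\frac k{2^n}.$$
*The upper bound in (iii) holds for every input set.*

Only the upper bounds in (i) and (iii) remain to be proved. Enlarging the input set increases $P(n,k)$, so from now on $S_0=\mathbb R^n$.

### 5.1 Tightness with zero biases

In this subsection the biases are zero and the initialization is log-concave. By (3), we must show that cuts cease well before depth $2^n$. We do this first for subspaces of bounded dimension. There, the conditional expected number of zeros of a late neuron is a martingale, comparable to a spherical volume. Rare blocks of layers expand this volume, and the resulting fluctuations drive the martingale to zero.

Let $X=(x^0,\dots,x^s)$ be orthonormal, let $\omega$ be the pattern of $x^0$, and put $y_j^i=J_j^\omega x^i$. Define
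$$\operatorname{Jac}_j(X)=\frac{\sqrt{\det(y_j^i\cdot y_j^{i'})_{0\le i,i'\le s}}}{|y_j^0|^{s+1}},$$
with value zero if $y_j^0=0$. This is the Jacobian at $x^0$ of $x\mapsto J_j^\omega x/|J_j^\omega x|$ on the unit sphere of $\operatorname{span}X$.

**Lemma 5.2.** *Given $r$ and $K$, there is an $m$ with the following property. For large $n$, there is a law $\widetilde\Pr$ for $m$ layers, whose density $L$ with respect to $\Pr$ satisfies $\mathbb EL^2\le2^{n/20}$, such that*
$$\widetilde\Pr(\operatorname{Jac}_m(X)\ge K)\ge3/4\qquad\text{for all }X\text{ with }1\le s\le r.$$

*Proof.* The Jacobian does not depend on the scale of the weights, so we write each row as $w/\sqrt n$ with $w$ isotropic. Let $\mathbf e=n^{-1/2}(1,\dots,1)$, let $0<\mu\le1/10$, and put $m=2+\lfloor1/(30\mu^2)\rfloor$. In layers $3,\dots,m$, multiply the density of each row by $1-\mu\operatorname{sgn}(w\cdot\mathbf e)$. By symmetry this defines a probability law, and
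$$\mathbb EL^2=(1+\mu^2)^{n(m-2)}\le e^{n/30}\le2^{n/20}.$$

Fix $\mu$ and $s$, and let $n\to\infty$ along any sequence of weight densities and frames. Limits below are in $\widetilde\Pr$-probability. We have
$$(y_{j+1}^i)_l=n^{-1/2}(w_l\cdot y_j^i)\,\mathbf 1\{w_l\cdot y_j^0>0\}.$$
By (2), the weights have uniformly bounded normalized fourth moments, so $w\cdot y$ has fourth moment at most $C|y|^4$ under either law. Given layer $j$, the inner products $y_{j+1}^i\cdot y_{j+1}^{i'}$ and $\mathbf e\cdot y_{j+1}^i$ are averages of $n$ independent terms. By Chebyshev's inequality they differ from their conditional means by $o(1)$. The fourth moment bound also gives $\|y_{j+1}^i\|_\infty\to0$. From the second layer on, Lyapunov's central limit theorem and uniform integrability therefore let us compute the conditional means with Gaussian variables.

After the first layer, the symmetry $w\mapsto-w$ shows that the Gram matrix tends to $I/2$. We claim that for $j\ge2$ there are constants $\alpha_j,\beta_j>0$ and $\theta_j\in[0.4,0.7]$ such that
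$$(y_j^i\cdot y_j^{i'})\to\operatorname{diag}(\alpha_j,\beta_j,\dots,\beta_j),\qquad\frac{\mathbf e\cdot y_j^0}{|y_j^0|}\to\theta_j,\qquad\mathbf e\cdot y_j^i\to0\quad(i\ge1).$$
The Gaussian computation for the second layer gives this with $\alpha_2=\beta_2=1/4$ and $\theta_2=\pi^{-1/2}$.

Assume the claim for $j$. Under the original row law, the variables $w\cdot y_j^i/|y_j^i|$ and $w\cdot\mathbf e$ converge jointly to standard Gaussians $G_0,\dots,G_s,H$. These are independent, except that $G_0$ and $H$ have correlation $\theta_j$. With $\chi=\mathbf 1\{G_0>0\}(1-\mu\operatorname{sgn}H)$, the limits for $j+1$ hold with
$$\alpha_{j+1}=\alpha_j\mathbb E[G_0^2\chi],\qquad\beta_{j+1}=\beta_j\mathbb E\chi,\qquad\theta_{j+1}=\frac{\mathbb E[G_0\chi]}{\sqrt{\mathbb E[G_0^2\chi]}}.$$
Here $\sqrt\pi\,\theta_{j+1}$ lies between $(1-\mu)/\sqrt{1+\mu}$ and $(1+\mu)/\sqrt{1-\mu}$, so $\theta_{j+1}\in[0.4,0.7]$. This proves the claim.

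Let $\varphi$ be the standard normal density. The function $\psi(g)=\mathbb E[\operatorname{sgn}H\mid G_0=g]$ has derivative $2\tau\varphi(\tau g)$, where $\tau=\theta_j/\sqrt{1-\theta_j^2}$. Integration by parts gives
$$\mathbb E\chi-\mathbb E[G_0^2\chi]=\mu\int_0^\infty(g^2-1)\varphi\psi\,dg=\mu\int_0^\infty g\varphi\psi'\,dg=\frac\mu\pi\theta_j\sqrt{1-\theta_j^2}\ge0.11\mu.$$
Since $\mathbb E[G_0^2\chi]\le0.55$, we obtain
$$\operatorname{Jac}_m(X)\to(\beta_m/\alpha_m)^{s/2}\ge(1+\mu/5)^{(m-2)/2}.$$
This exceeds $K$ when $\mu$ is small. The sequence of densities and frames was arbitrary, so the conclusion is uniform in them. ∎

Say that a neuron $o$ of layer $k+1$ **touches** a subspace $V$ if $z_o(x)=0$ for some $x\in V$ with $F_k(x)\ne0$. Put $\gamma=2^{-n/10}$.

**Lemma 5.3.** *Fix $r\ge2$. For large $n$, all $k\ge0$ and all $V$ of dimension at most $r$,*
$$\Pr(o\text{ touches }V)\le2(nk+1)^re^{-\gamma k}.$$

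*Proof.* We may assume that $\dim V=r$ and $k\ge1$. Call the neurons in layers $1,\dots,k$ hidden. Let $Z(x)$ be the set of neurons, among these and $o$, whose response vanishes at $x$. Constants in this proof may depend on $r$.

*Step 1: general position.* Almost surely, for every surviving $x\in V$ with pattern $\omega$, the functionals $z_\nu^\omega$ with $\nu\in Z(x)$ are linearly independent on $V$.

To see this, fix $\omega$ and a set $Z$, listed in order of layers. For $\nu\in Z$ in layer $j+1$, let $V'\subseteq V$ be the common kernel of the preceding functionals. The row of $\nu$ is independent of $V'$ and $J_j^\omega$. So almost surely either $J_j^\omega V'=0$, or $z_\nu^\omega$ is nonzero on $V'$. The first case is impossible if $V'$ contains a surviving point with pattern $\omega$. There are finitely many pairs $(\omega,Z)$, and the claim follows. The same argument applies at any depth and to any fixed subspace.

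*Step 2: reduction to counting rays.* For a set $I\ni o$ of $r-1$ neurons, let $N_I$ be the number of surviving rays in $V$ with $Z(x)=I$. Suppose that $o$ touches $V$ at a point with pattern $\omega$. That point lies in the polyhedral cone
$$\{x\in V:z_o^\omega(x)=0,\ (2\omega_\nu-1)z_\nu^\omega(x)\ge0\text{ for all hidden }\nu\}.$$
On this cone the network agrees with the masked one. The cone contains no line, because $A_1$ is almost surely invertible. It is thus generated by its extreme rays, and $F_k$ is nonzero on one of them. On that ray at least $r-1$ responses vanish, including $z_o$, and by Step 1 exactly $r-1$ do. So $N_I\ge1$ for one of at most $(nk+1)^r$ sets $I$. It remains to prove, for fixed $I$, that
$$\mathbb E\sqrt{N_I}\le2e^{-\gamma k}.\tag{7}$$

*Step 3: comparison with volume.* Let $M_j=\mathbb E[N_I\mid A_1,\dots,A_j]$ for $0\le j<k$. Let $I_j$ be the part of $I$ after layer $j$, and put $s=|I_j|\ge1$.

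Consider the points $x\in V$ with $F_j(x)\neq0$ whose vanishing neurons in the first $j$ layers are exactly $I\setminus I_j$. Divide them into cells according to their pattern in these layers. By Step 1, each cell is a relatively open cone of dimension $s+1$, and $F_j$ is linear on it. A cell whose image has dimension at most $s$ almost surely contributes nothing to $N_I$, by Step 1 applied to the later layers. Let $\mathcal C_j$ be the list of images of the other cells, with multiplicity. Then
$$M_j=\sum_{\Gamma\in\mathcal C_j}\Lambda_j(\Gamma),$$
where $\Lambda_j(\Gamma)$ is the expected number of rays of $\Gamma$ that survive layers $j+1,\dots,k$ and whose vanishing neurons after layer $j$ are exactly $I_j$.

To compute $\Lambda_j$, consider patterns $\omega$ on layers $j+1,\dots,k$ that are zero on the hidden neurons of $I_j$. Regard the masked responses as functionals of the output of layer $j$. Call $\omega$ *admissible* if it is living and, for each hidden $\nu\notin I$ after layer $j$, the $s+1$ responses indexed by $I_j\cup\{\nu\}$ are independent for some choice of weights. Let $\pi_j$ be the fraction of these patterns that are admissible.

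By Step 1, almost surely only admissible patterns contribute to $\Lambda_j(\Gamma)$. Indeed, at a counted ray the responses in $I_j$ are independent and vanish, while no other response vanishes.

If $\omega$ is admissible, each of these families of $s+1$ responses is almost surely independent on $\operatorname{span}\Gamma$. Its determinant is a polynomial in the weights, and multiplying $A_{j+1}$ on the right by a suitable matrix shows that this polynomial is nonzero. So the responses in $I_j$ vanish on a line in $\operatorname{span}\Gamma$, and all the others are nonzero there. Flips of the hidden neurons outside $I$ preserve this line. For each of its two rays, exactly one combination of flips produces the signs required by $\omega$. There are as many combinations as patterns under consideration, so
$$\Lambda_j(\Gamma)=\mathbb E\bigl[\mathbf 1\{\omega\text{ admissible}\}\cdot\#\{\text{rays of }\Gamma\text{ on which }z_\nu^\omega=0\text{ for all }\nu\in I_j\}\bigr],\tag{8}$$
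with $\omega$ uniform among those patterns. In particular, $M_0\le2$.

Condition on an admissible $\omega$ and on the weights after layer $j+1$. The common kernel in (8) is that of $UA_{j+1}$, for a fixed $s\times n$ matrix $U$ with orthonormal rows. Let the columns of $X$ be an orthonormal basis of $\operatorname{span}\Gamma$. Then $\sigma^{-1}UA_{j+1}X$ is isotropic and log-concave in dimension $s(s+1)$. By (2), its law lies between two radial measures of finite positive mass. Under a radial measure, the kernel of an $s\times(s+1)$ matrix is a uniformly distributed line. Hence
$$c\,\pi_jv_j\le M_j\le C\,\pi_jv_j,\tag{9}$$
where $v_j$ is the sum over $\Gamma\in\mathcal C_j$ of the $s$-dimensional volume of the unit vectors in $\Gamma$.

*Step 4: fluctuation.* Take $m$ from Lemma 5.2 with $K=8C/c$, using the constants of (9). Consider a block of layers $j+1,\dots,j+m<k$ containing no neuron of $I$, and condition on the first $j$ layers, with $M_j>0$. An admissible pattern stays admissible when its first $m$ layers are deleted, so $\pi_{j+m}\ge\pi_j$.

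By Lemma 2.1 and the change of variables formula, $v_{j+m}$ is the integral of the block's Jacobian $\operatorname{Jac}_m$ over the unit vectors of the cones in $\mathcal C_j$. Under $\widetilde\Pr$, the fraction of this volume on which $\operatorname{Jac}_m<K$ has mean at most $1/4$. So $v_{j+m}\ge Kv_j/2$ with $\widetilde\Pr$-probability at least $1/2$, and in that case (9) gives $M_{j+m}\ge4M_j$. By the Cauchy–Schwarz inequality,
$$\Pr(M_{j+m}\ge4M_j)\ge\frac1{4\,\mathbb EL^2}\ge\tfrac142^{-n/20}.$$
The ratio $W=M_{j+m}/M_j$ has conditional mean one, so
$$\mathbb E\sqrt W=1-\tfrac12\mathbb E(\sqrt W-1)^2\le1-\tfrac182^{-n/20}.$$
There are at least $k/m-r-1$ disjoint blocks of this kind, and between them $\sqrt{M_j}$ is a supermartingale. Therefore
$$\mathbb E\sqrt{N_I}\le\sqrt2\exp\bigl(-\tfrac182^{-n/20}(k/m-r-1)\bigr),$$
which gives (7) for large $n$. ∎

A response can also change sign across a set of dead inputs, and Lemma 5.3 does not detect this. The next lemma does.

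**Lemma 5.4.** *Let $o$ be a neuron of layer $k+1$, and let $p_k$ be the supremum of $\Pr(z_o(x)z_o(y)<0)$ over nonzero $x,y\in\mathbb R^n_+$. For large $n$ and all $k\ge0$, we have $p_k\le2^ne^{-\gamma k/4}$.*

*Proof.* Let $V=\operatorname{span}\{x,y\}$ and $u_k=2(nk+1)^2e^{-\gamma k}$. Let $E_j$ be the event that layer $j$ is the first to send a point of the segment $[x,y]$ to zero, and that $F_j(x)$ and $F_j(y)$ are both nonzero. If the signs differ and the whole segment survives, then $o$ touches $V$. If the signs differ otherwise, some $E_j$ occurs, and we restart from $F_j(x)$ and $F_j(y)$. By Lemma 5.3,
$$p_k\le u_k+\sup_{x,y}\sum_{j=1}^k\Pr(E_j)\,p_{k-j}.\tag{10}$$

We bound $\Pr(E_j)$ in two ways. On $E_j$, some neuron of layer $j$ is positive at $x$ and nonpositive elsewhere on the segment, so it touches $V$. Thus $\Pr(E_j)\le nu_{j-1}$.

Next, by Lemma 2.1 the nonzero points of $F_{j-1}(V)$ are covered by planes through the origin, whose expected number is at most $(nj)^2$. The rows of $A_j$ almost surely divide a fixed plane into $2n$ sectors. Flipping their signs shows that layer $j$ sends a nonzero point of that plane to zero with probability $2n2^{-n}$, as in [7]. Thus $\Pr(E_j)\le2n2^{-n}(nj)^2$.

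The geometric mean of the two bounds is at most $2n^3j^22^{-n/2}e^{-\gamma(j-1)/2}$. For large $n$ it follows that
$$\sum_{j\ge1}\Pr(E_j)e^{\gamma j/4}\le Cn^32^{-n/2}\gamma^{-3}\le\tfrac12.$$
Also $u_k\le Cn^2\gamma^{-2}e^{-\gamma k/4}\le2^{n-1}e^{-\gamma k/4}$. The lemma follows from (10) by induction on $k$. ∎

We pass to all of $\mathbb R^n$ by waiting until every region has gone through a layer with only $r$ active neurons.

*Proof of Theorem 5.1(i).* Fix an integer $r>\kappa+2$ and put $\lambda=\binom nr2^{-n}$. For $k\ge8$, let $h=\lfloor k/3\rfloor\ge k/4$ and $B=(nk+1)^n$. We bound $Q_{k+1}$ in three stages.

First, a uniform pattern has exactly $r$ ones in a given layer with probability $\lambda$. By Lemma 2.1, except with probability $Be^{-\lambda h}$, every region of the first $h$ layers has $\operatorname{rank}J_h^\omega\le r$. The nonzero points of $S_h$ are then covered by subspaces of dimension at most $r$, one for each region. The expected number of regions is at most $B$.

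Second, apply Lemma 5.3 to these subspaces and to the network that starts at layer $h+1$. Except with probability $2B(nk+1)^{r+1}e^{-\gamma h}$, no neuron in layers $2h+1,\dots,k+1$ touches any of them. In that case, each such neuron has constant sign, possibly zero, on each region $R$ of the first $2h$ layers. To see this, suppose that $j\ge2h$ and $F_j$ is nowhere zero on $R$, as holds for $j=2h$. The responses of layer $j+1$ have no zero on the connected set $R$, so their signs are constant. Then $F_{j+1}$ is either nowhere zero or identically zero on $R$, and the induction continues.

Third, choose a point in each of the $N$ regions of the first $2h$ layers, using only those layers. If a neuron of layer $k+1$ is cut, then by Lemma 2.1 it is positive somewhere in one region and negative somewhere in one region. Outside the exceptional events above, it therefore has opposite signs at two chosen points. By Lemma 5.4, the conditional probability that some neuron does so is at most
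$$\min\{1,nN^2p_{k-2h}\}\le N\sqrt{n2^n}\,e^{-\gamma h/8},$$
and $\mathbb EN\le B$.

For large $n$ we have $\lambda\le\gamma/8$, and the three estimates add up to
$$Q_{k+1}\le(nk+1)^{2n}e^{-\lambda k/4}.$$
Let $k_0=\lceil32n^2/\lambda\rceil$, which is at most $2^n$ for large $n$ because $r\ge3$. Then $2n\log(nk+1)\le\lambda k/8$ at $k=k_0$, and hence for all $k\ge k_0$. Since $q^{-1}\le\exp(2^{1-n})\le e^{\lambda/16}$, we get $Q_{k+1}q^{-k}\le e^{-\lambda k/16}$ for $k\ge k_0$. For $k<k_0$ we simply use $Q_{k+1}q^{-k}\le e^2$. By (3), at every depth,
$$\frac{P(n,k)}{\ell(n,k)}-1\le\frac{Cn^2}{2^n\lambda}=\frac{Cn^2}{\binom nr}\le n^{-\kappa}.\qquad∎$$

### 5.2 Tightness with random biases

The proof of Theorem 4.1 found cuts while the zero-bias network $\bar F_j$ is alive. We now show that almost no other cuts occur. Once $\bar F_j$ dies, the set $S_j$ is bounded and Theorem 3.4 takes over.

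*Proof of the upper bound in Theorem 5.1(iii).* By part (i), for large $n$ and all $j\ge0$,
$$\Pr(\bar F_j\not\equiv0)\le(1+n^{-\kappa-1})q^j.\tag{11}$$

Let $H_{i,j}=g_j\circ\dots\circ g_{i+1}$, with $H_{j,j}$ the identity. This map is continuous and piecewise affine, so its Lipschitz constant is at most the sum of the norms of its linear parts on its regions. The norm of a matrix is at most the sum of the lengths of its rows. Lemma 2.1 and (6) therefore give
$$\mathbb E\operatorname{Lip}(H_{i,j})\le n\,(n(j-i)+1)^n\rho^{j-i}.$$

Removing the biases one layer at a time, we have
$$F_j-\bar F_j=\sum_{i=1}^j\bigl(H_{i,j}\circ g_i\circ\bar F_{i-1}-H_{i,j}\circ\bar F_i\bigr).$$
The $i$th term has length at most $\operatorname{Lip}(H_{i,j})|b_i|$ everywhere, and it is constant if $\bar F_{i-1}\equiv0$. On the event $\bar F_j\equiv0$, then,
$$\operatorname{diam}S_j\le2\sum_{i=1}^j\mathbf 1\{\bar F_{i-1}\not\equiv0\}\,|b_i|\operatorname{Lip}(H_{i,j}).$$
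The three factors in each term are independent, and $\mathbb E|b_i|\le\sqrt2$. Using (11) and $\rho\le qe^{-1/(16n)}$,
$$\mathbb E\bigl[\operatorname{diam}S_j;\ \bar F_j\equiv0\bigr]\le Cnq^j\sum_{m\ge0}(nm+1)^ne^{-m/(16n)}\le e^{C'n\log n}q^j.$$

For $k>n^3$, put $j=k-n^3$. On the event $\bar F_j\equiv0$, apply (5) to the later layers, with input set $S_j$. Together with (11), this gives
$$Q_{k+1}\le\bigl(1+n^{-\kappa-1}+n^{3/2}e^{C'n\log n-n^2/8}\bigr)q^{k-n^3}.$$
The same inequality is trivial for $k\le n^3$. Since $q^{-n^3}=1+O(n^32^{-n})$, we have $Q_{k+1}\le(1+2n^{-\kappa-1})q^k$ for large $n$ and all $k$. Substituting in (3) completes the proof. ∎

## 6 Implications for network design

Rister and Rubin observed that the width $-\log_2(1-p^{1/k})$ suffices for a depth-$k$ network to be alive with probability $p$. Theorem 5.1 supplies the converse. For fixed $p\in(0,1)$, in case (i), or in case (ii) with $\log\Delta=o(2^n/n)$, the greatest depth at which $P(n,k)\ge p$ is $(1+o(1))2^n\log(1/p)$. No choice of symmetric log-concave density changes the leading term.

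With zero biases, death is also nearly all or nothing. Given that the network is alive, any fixed nonzero point of $S_0$ survives with probability $\ell(n,k)/P(n,k)\ge1-n^{-\kappa}$. This holds even at depths where a living network is exponentially rare.

The gain from random biases does not reach data of ordinary size. Let $k2^{-n}\to t$, and compare (iii) with (ii) for the ball of radius $\exp(2^n/n^2)$. With probability tending to $te^{-t}$, the network is nonconstant on $\mathbb R^n$ and yet constant on this entire ball.

## 7 Conclusions

For symmetric log-concave weights, we have determined the probability of a living initialization up to a factor tending to one, uniformly in the depth. At depth $t2^n$, the bounds (1) leave any limit between $e^{-t}$ and $1$ possible. The limit is $e^{-t}$ with zero biases. With random biases at the standard scales, it is $e^{-t}$ on bounded sets and $(1+t)e^{-t}$ on the whole space.

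For densities that are not log-concave, and for random biases with variance above $2/n$, we have proved only Theorem 3.3. It gives the exact exponential rate in $k$ but leaves the prefactor open. The threshold $n_0(\kappa)$ comes from a central limit argument, and we have not made it explicit.
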